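\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}.}
\newcommand{\db}{\mathbf{db}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\sep}{\mathbf{s}}
\newcommand{\tep}{\mathbf{t}}
\newcommand{\cqa}[1]{\mathsf{CERTAINTY}(#1)}
\newcommand{\sjf}{\mathsf{sjfBCQ}}
\newcommand{\vars}[1]{\mathsf{vars}(#1)}
\newcommand{\key}[1]{\mathsf{key}(#1)}
\newcommand{\FD}[1]{\mathcal{K}(#1)}
\newcommand{\Att}[1]{\mathsf{Att}(#1)}
\newcommand{\bl}[1]{\mathsf{bl}(#1)}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\Emb}{\mathsf{Emb}(q,\db)}
\newcommand{\Conn}{\mathsf{Conn}}
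\newcommand{\Edge}{\mathsf{Edge}}
\newcommand{\Dom}{\mathsf{Dom}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\FO}{\mathbf{FO}}
\newcommand{\LS}{\mathbf{L}}
\newcommand{\PT}{\mathbf{P}}
\newcommand{\coNP}{\mathbf{coNP}}
\newcommand{\Cinf}{C^{\omega}_{\infty\omega}}
\newcommand{\ssd}{\mathit{SymStratDatalog}}

\title{Consistent Query Answering for Self-Join-Free Queries\\
without Strong Attack Cycles:\\
One Order-Free Recursion, and Time Linear in the Join}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A database that violates its primary keys has several repairs, each of which keeps one tuple per key value.
For a fixed Boolean query $q$, the problem $\cqa{q}$ asks whether $q$ holds in all of them.
Koutris and Wijsen proved that, for a self-join-free conjunctive query $q$, this problem is $\coNP$-complete if the attack graph of $q$ has a strong cycle, and is otherwise expressible in symmetric stratified Datalog extended with a minimum operator over an ordered domain.
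Their programs nest recursions to a depth that can grow with~$q$.
We strengthen this theorem in three ways, for the same class of queries.
First, in the absence of a strong cycle, order, aggregation, and nesting are all unnecessary: $\cqa{q}$ is first-order definable from the connected components of one first-order definable undirected graph.
It is therefore expressible in plain symmetric stratified Datalog with a single recursive predicate.
Second, in the same case, $\cqa{q}$ can be decided in linear time from the database and the result of the full join of $q$.
Third, in the presence of a strong cycle, $\cqa{q}$ is expressible neither in stratified Datalog nor in fixed-point logic with counting over unordered databases, with no complexity-theoretic assumption.
\end{abstract}

\section{Motivation}\label{sec:motivation}

When several tuples of a relation have the same primary-key value, at most one of them can be right.
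A \emph{repair} of a database makes one choice for every key value.
\emph{Consistent query answering} (CQA) accepts a Boolean query $q$ only if it is true whichever choices are made, and the corresponding decision problem is denoted $\cqa{q}$.
This paper is about the class $\sjf$ of Boolean conjunctive queries in which no relation name is repeated.

For $q\in\sjf$, the complexity of $\cqa{q}$ can be read from the \emph{attack graph} of $q$, which we recall in Section~\ref{sec:preliminaries}.
If this graph has a so-called strong cycle, the problem is $\coNP$-complete, and otherwise it is in $\PT$~\cite{KW17}.
Koutris and Wijsen~\cite{KW19,KW21} later improved the upper bound to $\LS$.
They did so by writing $\cqa{q}$ in $\ssd^{\min}$, that is, in symmetric stratified Datalog with an aggregate that selects the least element of a set in a total order on the constants.

Their construction works in rounds.
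A round runs several undirected reachability computations, names each connected component by its least element, and passes a new database over these names to the next round.
The resulting program thus relies on an order that plays no part in the problem, and each round recurses over the output of the recursions before it.
The other known general method, a fixpoint algorithm of Figueira, Padmanabha, Segoufin, and Sirangelo~\cite{FPSS23}, needs no order.
However, it does not give the logspace bound, and it ranges over all sets of up to $|q|$ facts.

We ask how much recursion, and how much time, consistent answers really require beyond ordinary query evaluation.
The following definition describes a very limited use of recursion.

\begin{definition}\label{def:rewriting}
A \emph{connectivity rewriting} for a Boolean query $q$ consists of
\begin{itemize}
\item a first-order formula $\varepsilon(\vec u,\vec v)$ over the schema of $q$, where $\vec u$ and $\vec v$ have the same length; and
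\item a first-order sentence $\varphi$ over this schema and one more predicate $\Conn(\vec u,\vec v)$,
\end{itemize}
with the following property.
For every database $\db$, all repairs of $\db$ satisfy $q$ if and only if $\varphi$ holds in $\db$ when $\Conn$ is interpreted as the reflexive, symmetric, and transitive closure of $\varepsilon$.
Both formulas may use equality and constants, but no order.
\end{definition}

\begin{theorem}\label{the:dichotomy}
For every $q\in\sjf$, exactly one of the following holds.
\begin{itemize}
\item The query $q$ has a connectivity rewriting, and $\cqa{q}$ can be decided in linear time given the database and the result of the full join of $q$.
\item $\cqa{q}$ is $\coNP$-complete and, over unordered databases, is expressible neither in stratified Datalog nor in fixed-point logic with counting.
\end{itemize}
\end{theorem}

A connectivity rewriting translates into a symmetric stratified Datalog program with no aggregate and a single recursive predicate.
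Theorem~\ref{the:dichotomy} therefore implies the dichotomy of~\cite{KW19,KW21}, and our proof does not rely on that result.
It also determines the least number of recursive predicates in an order-free Datalog rewriting.
That number is zero if the attack graph is acyclic and one if it is cyclic without a strong cycle, and no rewriting exists in the remaining case.

The time bound says that, in the absence of strong cycles, reasoning about all repairs adds only a constant factor to the cost of materializing the join.
The join can of course be larger than the database.
Note also that the time bound and the rewriting are obtained by two different algorithms.

The main new tool is a combinatorial result, Lemma~\ref{lem:certificate}, about constraints in which any two forbidden patterns are either independent or mutually exclusive.
If the patterns have bounded size, then the satisfiability of a connected instance is witnessed by a bounded number of facts and a bounded number of undirected paths.

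\myparagraph{Organization}
Related work is covered in Section~\ref{sec:related} and definitions in Section~\ref{sec:preliminaries}.
Section~\ref{sec:guide} states the main theorem and explains the proof on examples.
Section~\ref{sec:extremal} introduces extremal families of patterns, and Section~\ref{sec:components} reduces $\cqa{q}$ to questions about such families.
Section~\ref{sec:certificates} constructs the connectivity rewriting, and Section~\ref{sec:linear} the linear-time algorithm.
Section~\ref{sec:strong} treats strong cycles and assembles the main theorem.
Appendix~\ref{app:notation} lists our notations, and the other appendices contain the proofs not given in the text.

\section{Related Work}\label{sec:related}

CQA goes back to Arenas, Bertossi, and Chomicki~\cite{ABC99}.
Fuxman and Miller~\cite{FM07} began the classification of $\cqa{q}$ for $q\in\sjf$, and Wijsen~\cite{Wij12} introduced attack graphs.
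Koutris and Wijsen separated the cases $\FO$, $\PT$, and $\coNP$-complete in~\cite{KW17}, and replaced $\PT$ by $\LS$ in~\cite{KW19}.
The latter is the theorem that we improve; its journal version~\cite{KW21} also uses an aggregation operator.
Beyond $\sjf$, classifications exist for path queries~\cite{KOW21}, rooted tree queries~\cite{KOW24}, and queries with two atoms~\cite{PSS24}.

The closest later work is that of Figueira et al.~\cite{FPSS23}.
Their inflationary fixpoint solves $\cqa{q}$ on the tractable side of $\sjf$ in $O(|\db|^{|q|})$ steps, and they prove unconditionally that this particular algorithm fails on the other side.
Like us, they exploit groups of atoms that determine one another.
Fan et al.~\cite{FKOW23} obtain time linear in the database for a subclass of the acyclic, first-order rewritable queries.
Our bound is in terms of the join, but it covers every query without a strong cycle.
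Hannula~\cite{Han26} studies combined complexity for acyclic attack graphs, whereas the query is fixed in this paper.

We borrow several ideas from other areas.
Instances in which dependent bad events are disjoint are called \emph{extremal} in the literature on the Lov\'asz Local Lemma~\cite{KS11}, and Guo, Jerrum, and Liu~\cite{GJL19} use them for exact sampling.
\emph{Autarkies} come from satisfiability testing~\cite{MS85}, and they play here the role that garbage sets play in~\cite{KW19}.
Our linear-time algorithm keeps the cycle elimination scheme of~\cite{KW17,KW19}.
It replaces their search for long cycles by a search in an Aho--Corasick automaton~\cite{AC75}, whose arcs are represented by lists of exceptions in the manner of~\cite{DGM02}.
The inexpressibility result is the easiest of our three results.
It combines a variant of the hardness construction in~\cite{KW17} with a theorem of Dawar~\cite{Daw98}.

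\section{Preliminaries}\label{sec:preliminaries}

We follow the framework of~\cite{KW19}, including its relations that are declared to be consistent.

\myparagraph{Atoms and key-equal facts}
Every relation name has an arity, a primary key made of its first few positions, and a \emph{mode}, which is $\mathsf{c}$ or $\mathsf{i}$.
An \emph{atom} $F=R(\underline{\vec x},\vec y)$ has variables and constants as arguments, with the key underlined.
Its set of variables is $\vars{F}$, and $\key{F}$ is the set of variables in $\vec x$.
A \emph{fact} is an atom without variables.
Two facts are \emph{key-equal} if they have the same relation name and the same key value.

\myparagraph{Databases, blocks, and repairs}
A set of facts is \emph{consistent} if it has no two distinct key-equal facts.
A \emph{database} $\db$ is a finite set of facts whose facts of mode $\mathsf{c}$ form a consistent set.
Its \emph{blocks} are the classes of key-equality.
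A \emph{repair} is a subset of $\db$ with exactly one fact from each block.
Every consistent subset of $\db$ extends to a repair.

\myparagraph{Boolean conjunctive queries}
A query $q\in\sjf$ is a finite set of atoms with pairwise distinct relation names.
A \emph{valuation} over a set of variables maps these variables to constants and leaves all other symbols unchanged.
An \emph{embedding} of $q$ in $\db$ is a valuation $\mu$ over $\vars{q}$ with $\mu(q)\subseteq\db$.
The set $\Emb$ of all embeddings is the result of the \emph{full join} of $q$, and $\db\models q$ means that it is nonempty.
Since $q$ has no self-join, $\mu(q)$ is always consistent.
The problem $\cqa{q}$ asks, given $\db$, whether all repairs of $\db$ satisfy $q$.

\myparagraph{Functional dependencies}
For $p\subseteq q$, let $\FD{p}=\{\key{F}\to\vars{F}\mid F\in p\}$.
A set $Z$ of variables is \emph{closed} under $X\to Y$ if $X\subseteq Z$ implies $Y\subseteq Z$, and closures are defined accordingly.
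We will often use the following observation about valuations $\mu,\nu$ over $\vars{q}$:
\begin{equation}\label{eq:agree}
\text{if $\mu(p)\cup\nu(p)$ is consistent, then $\{x\mid\mu(x)=\nu(x)\}$ is closed under $\FD{p}$.}
\end{equation}

\myparagraph{Attack graph}
For $F\in q$, let $F^{+}$ be the closure of $\key{F}$ under $\FD{q\setminus\{F\}}$ if $F$ has mode $\mathsf{i}$, and under $\FD{q}$ if $F$ has mode $\mathsf{c}$.
The \emph{Gaifman graph} of $q$ joins two variables if they occur together in an atom.
Delete $F^{+}$ from this graph, and let $\Att{F}$ be the connected component that includes $\vars{F}\setminus F^{+}$.
If $\vars{F}\subseteq F^{+}$, as happens for all atoms of mode $\mathsf{c}$, then $\Att{F}=\emptyset$.
The atom $F$ \emph{attacks} an atom $G\neq F$ if $\vars{G}$ meets $\Att{F}$.
The attacks are the edges of the \emph{attack graph}.
An attack from $F$ to $G$ is \emph{weak} if $\key{G}$ is included in the closure of $\key{F}$ under $\FD{q}$, and \emph{strong} otherwise.
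A cycle is \emph{strong} if it uses a strong attack.
A \emph{strong component} is, as usual, a maximal strongly connected set of vertices.

\begin{theorem}[{\cite[Theorem~3.2 and Lemma~3.6]{KW17}}]\label{the:kw}
Let $q\in\sjf$.
Then $\cqa{q}$ is in $\FO$ if and only if the attack graph of $q$ is acyclic.
If the attack graph has a strong cycle, then it has a strong cycle of length two, and $\cqa{q}$ is $\coNP$-complete.
\end{theorem}

\myparagraph{Symmetric stratified Datalog}
A stratified Datalog program is \emph{linear} if each rule body has at most one atom whose predicate is defined in the rule's own stratum.
It is \emph{symmetric} if, in addition, exchanging such an atom with the head always yields another rule of the program.
This language, $\ssd$, can be evaluated in $\LS$~\cite{ELT07,Rei08}.
Our programs use neither order nor aggregation.

Quantifiers range over the constants that occur in the database or in the formulas at hand, and $\Dom$ denotes this set.
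First-order logic then has the same expressive power as nonrecursive stratified Datalog~\cite{AHV95}.
To turn a connectivity rewriting $(\varepsilon,\varphi)$ into a program of $\ssd$, take nonrecursive rules that define $\Dom$ and a predicate $\Edge$ for $\varepsilon$, then the rules
\begin{equation}\label{eq:program}
\begin{array}{l@{\ \leftarrow\ }l}
\Conn(\vec u,\vec u) & \Dom(u_1),\dots,\Dom(u_d)\\
\Conn(\vec u,\vec w) & \Conn(\vec u,\vec v),\ \Edge(\vec v,\vec w)\\
\Conn(\vec u,\vec v) & \Conn(\vec u,\vec w),\ \Edge(\vec v,\vec w)
\end{array}
\end{equation}
and finally nonrecursive rules for $\varphi$.

\myparagraph{Counting logic}
The logic $\Cinf$ allows infinite conjunctions and disjunctions, and the quantifiers ``there are at least $n$,'' but each formula has only finitely many variables.
On finite structures, it subsumes stratified Datalog and fixed-point logic with counting, and it is closed under first-order interpretations; see~\cite{Ott97}.

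\begin{theorem}[\cite{Daw98}; see also \cite{ABD09}]\label{the:dawar}
No sentence of $\Cinf$ defines the class of finite $3$-colorable graphs.
\end{theorem}

\myparagraph{Model of computation}
Running times refer to a deterministic word RAM, and hidden factors depend on $q$.
Constants are stored as integers that are polynomially bounded in the size of the input, so tuples of fixed length can be grouped in linear time by radix sort.
After one such sort, facts and blocks have consecutive numbers.
Whenever we pass to a subproblem, we renumber its objects consecutively with the help of a reusable array.
Sorting within a subproblem then takes time linear in the size of that subproblem.

\section{The Main Theorem and a Guide to Its Proof}\label{sec:guide}

\begin{theorem}[Main Theorem]\label{the:main}
Let $q\in\sjf$.
\begin{enumerate}
\item\label{it:rewriting}
If the attack graph of $q$ has no strong cycle, then $q$ has a connectivity rewriting, which can be computed from $q$.
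Hence $\cqa{q}$ is expressible in $\ssd$, without order or aggregation, by a program with a single recursive predicate.
\item\label{it:time}
If the attack graph of $q$ has no strong cycle, then, given $\db$ and $\Emb$, the problem $\cqa{q}$ can be decided in time $O(|\db|+|\Emb|)$.
\item\label{it:lower}
If the attack graph of $q$ has a strong cycle, then $\cqa{q}$ is not definable in $\Cinf$ over unordered databases.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{the:kw}, this gives Theorem~\ref{the:dichotomy} and a decidable criterion for its two cases.

We explain the proof with the query $q_1=\{R(\underline{x},y),S(\underline{y},x)\}$.
Take a connected bipartite graph, and let $\db$ contain $R(\underline{a},b)$ and $S(\underline{b},a)$ for each edge $ab$.
The blocks correspond to the vertices.
In a repair, each vertex picks an incident edge, and $q_1$ holds if some edge is picked from both ends.
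Thus each edge is a \emph{pattern} of two facts that a falsifying repair has to avoid.
Two patterns that meet a common block never occur in the same repair.
This is the property called \emph{extremality}.

Start from an edge $ab$ and let both $a$ and $b$ pick it.
Explore the graph, and let every other vertex pick the edge by which it is first reached.
The result is a repair that includes the pattern $ab$ and no other.
Suppose now that $ab$ lies on a cycle $a,b,\dots,a',b',a$, and that the exploration reaches $b'$ the long way, from $a'$.
Then $a$ can switch to the edge $ab'$, and the last pattern disappears.
To verify that this is possible, one only needs to know the picks of $a$, $b$, and $b'$, and that $a'$ can be reached from $b$ without passing through $b'$.

Lemma~\ref{lem:certificate} shows that the same happens in every connected extremal family of bounded width.
If the family can be avoided at all, then it can be avoided by exploring from some pattern and afterwards changing the blocks of that pattern only.
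Boundedly many facts are needed to check the change.
That the exploration produces these facts follows from boundedly many undirected reachability conditions.

Larger queries raise a second issue.
Consider
\[
q_2=q_1\cup\{T(\underline{x,z},w),\ U(\underline{x,w},z)\}.
\]
Its attack graph has the strong components $\{R,S\}$ and $\{T,U\}$.
An edge $ab$ now counts as a pattern only if the subquery $\{T,U\}$ is certain for $x=a$, which itself takes recursion to decide.
It seems, therefore, that one recursion has to feed another.
But every proper subfamily of a connected extremal family is avoidable, as the exploration shows.
So we may compute the connected components of a larger extremal family that is first-order definable, and ask only afterwards whether all members of a component count.
All recursion can then be done at once, on a graph defined directly from the database.

For the time bound we use more of the structure of the query.
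In a strong component with at least two atoms, there is a cycle of atoms in which the fact for each atom determines the block for the next.
Facts then act as edges of a directed graph on the blocks, and the question becomes whether every elementary cycle of this graph is a pattern.
We treat this as a string matching problem: does some infinite walk avoid all patterns as contiguous subwalks?

\section{Extremal Families}\label{sec:extremal}

This section uses only the partition of a database into blocks, and no query is involved.

\begin{definition}\label{def:extremal}
Fix a database $\db$.
For $\sigma\subseteq\db$, let $\bl{\sigma}$ be the set of blocks that $\sigma$ meets.
Two consistent subsets of $\db$ \emph{touch} if they meet a common block, and they \emph{clash} if they contain different facts of some block.
A \emph{pattern} is a nonempty consistent subset of $\db$, and a \emph{family} is a set of patterns.
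A family has \emph{width} $k$ if its members have at most $k$ facts.
It is
\begin{itemize}
\item \emph{avoidable} if some repair includes none of its members, and \emph{unavoidable} otherwise;
\item \emph{extremal} if any two distinct members that touch also clash.
\end{itemize}
\end{definition}

A family is avoidable exactly when some consistent set clashes with all its members.
We view a family as an undirected graph in which touching members are adjacent, and we speak of its paths and (connected) \emph{components}.
Connected families are nonempty.
The exploration of Section~\ref{sec:guide} is formalized as follows.

\begin{definition}\label{def:trace}
A \emph{growth sequence} in a family $\cH$ is a sequence $\rho_0,\dots,\rho_t$ of members, possibly with repetitions, in which every term after the first touches an earlier term.
It is \emph{complete} if it lists all members of $\cH$.
Its \emph{trace} is the consistent set that contains, for each block met by the sequence, the fact in that block of the first term that meets it.
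\end{definition}

In a connected family, every growth sequence can be extended to a complete one.

\begin{lemma}\label{lem:trace}
Let $T$ be the trace of a growth sequence $\rho_0,\dots,\rho_t$ in an extremal family.
Then $\rho_0\subseteq T$, and every member other than $\rho_0$ that touches $T$ clashes with $T$.
\end{lemma}

An \emph{autarky} of a family is a consistent subset of $\db$ that touches at least one member and clashes with every member it touches.

\begin{lemma}\label{lem:basic}
Let $\cH$ be an extremal family.
\begin{enumerate}
\item\label{it:sub} A subfamily $\cW\subseteq\cH$ is unavoidable if and only if it includes an unavoidable component of $\cH$.
\item\label{it:aut} If $\cH$ is connected, then it is avoidable if and only if it has an autarky.
\end{enumerate}
\end{lemma}

\section{Families for Strong Components}\label{sec:components}

In this section and the next two, $q\in\sjf$ is a query whose attack graph has no strong cycle.
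List the strong components of the attack graph as $S_1,\dots,S_n$, so that no atom attacks an atom of an earlier component.
For $0\le i\le n$, let
\[
V_i=\vars{S_1\cup\dots\cup S_i}
\qquad\text{and}\qquad
q_{>i}=S_{i+1}\cup\dots\cup S_n .
\]

\begin{definition}\label{def:candidate}
Fix a database $\db$.
A valuation $\theta$ over $V_i$ is \emph{$i$-certain} if every repair satisfies $\theta(q_{>i})$.
Let $1\le i\le n$ and let $\alpha$ be a valuation over $V_{i-1}$.
An \emph{$(i,\alpha)$-candidate} is a valuation $\theta$ over $V_i$ that extends $\alpha$ and satisfies $\theta(S_i)\subseteq\db$ and $\db\models\theta(q_{>i})$.
We define
\[
\cW_{i,\alpha}=\{\theta(S_i)\mid\text{$\theta$ is an $i$-certain $(i,\alpha)$-candidate}\}.
\]
\end{definition}

Every valuation over $V_n$ is $n$-certain, and $\cqa{q}$ asks whether the empty valuation is $0$-certain.
For fixed $i$ and $\alpha$, a candidate $\theta$ is determined by its pattern $\theta(S_i)$.
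The next lemma extends to strong components the treatment of unattacked atoms in~\cite{Wij12,KW17}, and its proof uses the same exchange argument.

\begin{lemma}\label{lem:step}
A valuation $\alpha$ over $V_{i-1}$ is $(i-1)$-certain if and only if $\cW_{i,\alpha}$ is unavoidable.
\end{lemma}

The absence of strong cycles enters through the following lemma.
It is important that only one of the two candidates has to be certain.

\begin{lemma}\label{lem:next}
For every nonempty $J\subsetneq S_i$, there is an atom $\nxt(J)\in S_i\setminus J$, depending only on $q$ and $J$, with the following property.
If $\theta$ and $\theta'$ are $(i,\alpha)$-candidates, $\theta$ is $i$-certain, and $\theta(J)=\theta'(J)$, then $\theta(\nxt(J))$ and $\theta'(\nxt(J))$ are key-equal.
\end{lemma}

\begin{definition}\label{def:envelope}
The family $\cH_{i,\alpha}$ consists of the patterns of $(i,\alpha)$-candidates that clash with every other such pattern that they touch.
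\end{definition}

\begin{corollary}\label{cor:envelope}
The family $\cH_{i,\alpha}$ is extremal, has width $|S_i|$, and includes $\cW_{i,\alpha}$.
The condition $\theta(S_i)\in\cH_{i,\alpha}$, where $\alpha$ is the restriction of $\theta$ to $V_{i-1}$, is a first-order property of $\theta$.
\end{corollary}

\section{Certificates for Extremal Families}\label{sec:certificates}

Section~\ref{sec:characterizing} characterizes avoidability in terms of undirected reachability.
Section~\ref{sec:computing} turns the characterization into a rewriting.

\subsection{Characterizing Avoidable Components}\label{sec:characterizing}

For a set $X$ of blocks, $\cH-X$ denotes the family of members of $\cH$ that meet no block of $X$.

\begin{definition}\label{def:certificate}
Let $\cH$ be an extremal family of width $k$.
Let $\tau\subseteq\db$ be a consistent set of at most $k^3$ facts, and let $\pi_0,\dots,\pi_s\in\cH$ with $0\le s\le k^3$.
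For $1\le j\le s+1$, put
\[
X_j=\bl{\tau}\setminus\bigl(\bl{\pi_0}\cup\dots\cup\bl{\pi_{j-1}}\bigr).
\]
Then $(\tau;\pi_0,\dots,\pi_s)$ is a \emph{certificate with root $\pi_0$} if the following conditions hold:
\begin{enumerate}[label=(C\arabic*)]
\item\label{c:one} every member of $\cH$ that touches $\pi_0$, including $\pi_0$ itself, clashes with $\tau$;
\item\label{c:two} $X_{s+1}=\emptyset$, and for $1\le j\le s$, the sets $\pi_j$ and $\tau$ have the same fact in each block of $X_j\cap\bl{\pi_j}$; and
\item\label{c:three} for $1\le j\le s$, there is a path in $\cH-X_j$ from $\pi_0$ to a member that touches $\pi_j$.
\end{enumerate}
\end{definition}

\begin{example}
Consider $q_1$ and the cycle $a,b,\dots,a',b',a$ of Section~\ref{sec:guide}.
Let $\pi_0$ and $\pi_1$ be the patterns of the edges $ab$ and $a'b'$, and let
$\tau=\{R(\underline{a},b'),S(\underline{b},a),S(\underline{b'},a')\}$.
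Then $(\tau;\pi_0,\pi_1)$ is a certificate.
The set $X_1$ consists of the block of $b'$, and the rest of the cycle provides the path in~\ref{c:three}.
\end{example}

\begin{lemma}\label{lem:certificate}
Let $\cH$ be an extremal family of width $k$.
A component of $\cH$ is avoidable if and only if it contains the root of a certificate.
\end{lemma}

The proof is in Appendix~\ref{app:certificates}.
The paths of a certificate combine into a growth sequence whose trace agrees with $\tau$ outside the root, and overwriting this trace with $\tau$ gives an autarky.
Conversely, a \emph{minimal} autarky can be reproduced by a growth sequence everywhere except on the blocks of the first term.

\subsection{Finding Certificates with One Recursion}\label{sec:computing}

\begin{lemma}\label{lem:rewriting}
If the attack graph of $q\in\sjf$ has no strong cycle, then a connectivity rewriting for $q$ exists and can be computed from $q$.
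\end{lemma}

\begin{proof}
Consider triples $(i,X,\theta)$, where $1\le i\le n$, $X$ is a list of at most $|S_i|^3$ blocks, and $\theta$ is a valuation over $V_i$.
A block is written as a relation name followed by a key value.
We use fixed constants for $i$, for the length of $X$, for relation names, and for padding.
All triples are then encoded by tuples of one fixed length.

Call $(i,X,\theta)$ \emph{valid} if $\theta(S_i)\in\cH_{i,\alpha}-X$, where $\alpha$ is the restriction of $\theta$ to $V_{i-1}$.
Let $\varepsilon$ relate two valid triples $(i,X,\theta)$ and $(i,X,\theta')$, with the same $i$ and $X$, if $\theta$ and $\theta'$ agree on $V_{i-1}$ and $\theta(S_i)$ touches $\theta'(S_i)$.
By Corollary~\ref{cor:envelope}, validity and $\varepsilon$ are first-order definable.
For a valid triple $(i,X,\theta)$, the tuples related to it by $\Conn$ are exactly the triples $(i,X,\theta')$ such that $\theta'$ extends $\alpha$ and $\theta'(S_i)$ lies in the component of $\theta(S_i)$ in $\cH_{i,\alpha}-X$.

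A certificate of $\cH_{i,\alpha}$ consists of boundedly many facts.
Conditions~\ref{c:one} and~\ref{c:two} are first-order, and~\ref{c:three} is first-order in $\Conn$.
So there is a first-order formula $\mathit{root}_i(\theta)$, over the schema and $\Conn$, which says that $\theta(S_i)$ is the root of a certificate of $\cH_{i,\alpha}$.
Let $\varphi_n$ be true, and for $i=n,\dots,1$, let
\begin{align*}
\varphi_{i-1}(\alpha)\ :=\ \exists\theta\,\Bigl[\ &\text{$\theta$ extends $\alpha$}\ \land\ \text{$(i,\emptyset,\theta)$ is valid}\ \land\\
&\forall\theta'\Bigl(\Conn\bigl((i,\emptyset,\theta),(i,\emptyset,\theta')\bigr)\rightarrow
\neg\mathit{root}_i(\theta')\land\varphi_i(\theta')\Bigr)\Bigr].
\end{align*}
Assume that $\varphi_i$ defines the $i$-certain valuations.
By Lemma~\ref{lem:certificate}, $\varphi_{i-1}(\alpha)$ says that some unavoidable component of $\cH_{i,\alpha}$ is included in $\cW_{i,\alpha}$.
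By Corollary~\ref{cor:envelope} and Lemma~\ref{lem:basic}, this holds if and only if $\cW_{i,\alpha}$ is unavoidable.
By Lemma~\ref{lem:step}, this means that $\alpha$ is $(i-1)$-certain.
By induction, $(\varepsilon,\varphi_0)$ is a connectivity rewriting.
Every step of the construction is effective.
\end{proof}

\section{Guided Families in Linear Time}\label{sec:linear}

Lemma~\ref{lem:next} gives $\cW_{i,\alpha}$ a property that is stronger than extremality.

\begin{definition}\label{def:guided}
A family is \emph{guided, with $m$ sorts}, if the blocks that it meets are divided into $m$ sorts such that
\begin{itemize}
\item every member consists of one fact of each sort; and
\item for every nonempty proper subset $J$ of the sorts, there is a sort $\nxt(J)\notin J$ such that any two members with the same facts of the sorts in $J$ meet the same block of sort $\nxt(J)$.
\end{itemize}
A guided family is \emph{cyclic} if it has $k\ge2$ sorts that can be numbered $0,\dots,k-1$ so that $\nxt(\{j\})=(j+1)\bmod k$ for all $j$.
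\end{definition}

Guided families are extremal.
Indeed, if two members touch without clashing, then the set $J$ of sorts on which they agree is nonempty.
It cannot be proper, since they would then also agree on $\nxt(J)$.

An algorithm receives a guided family as the list of its members and the map $\nxt$.
Each fact comes with its block, and each block with its sort and cardinality.

\subsection{Elimination of Cycles}

The following reduction is the cycle elimination of~\cite{KW17,KW19}, restated for guided families.
Let $\cH$ be guided with $m\ge2$ sorts.
The map $j\mapsto\nxt(\{j\})$ has no fixed point, so it has a cycle $C$ of some length $k\ge2$.
Write $\pi_C$ for the set of facts of $\pi$ whose sort is in $C$, and let $\cH_C=\{\pi_C\mid\pi\in\cH\}$.
Every nonempty proper subset of $C$ contains a sort whose successor it does not contain.
Hence $\cH_C$ is a cyclic guided family.

We keep the blocks whose sort is outside $C$, and we replace the sorts in $C$ by one new sort.
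For every unavoidable component $\cP$ of $\cH_C$, there is one block of the new sort, with a fact $[\eta]$ for each $\eta\in\cP$.
Let
\[
\cH/C=\bigl\{(\pi\setminus\pi_C)\cup\{[\pi_C]\}\ \bigm|\ \text{$\pi\in\cH$, and the component of $\pi_C$ in $\cH_C$ is unavoidable}\bigr\}.
\]

\begin{lemma}\label{lem:elimination}
The family $\cH/C$ is guided with $m-k+1$ sorts.
It is avoidable if and only if $\cH$ is avoidable.
\end{lemma}

\subsection{Testing Cyclic Families}

To construct $\cH/C$, we need to know which components of $\cH_C$ are unavoidable.
This is the step that requires a new algorithm.

\begin{lemma}\label{lem:cyclic}
Fix $k\ge2$.
Whether a connected cyclic family $\cP$ with $k$ sorts is avoidable can be decided in time $O(|\cP|)$.
\end{lemma}

Applying the last two lemmas repeatedly, to one strong component after another, gives the time bound.

\begin{lemma}\label{lem:time}
If the attack graph of $q\in\sjf$ has no strong cycle, then $\cqa{q}$ can be decided from $\db$ and $\Emb$ in time $O(|\db|+|\Emb|)$.
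\end{lemma}

Any join algorithm can supply $\Emb$.
For an $\alpha$-acyclic query, it can be listed in time $O(|\db|+|\Emb|)$~\cite{Yan81}.
For any query with at least one variable, it has size $O(|\db|^{\rho^*})$, where $\rho^*\ge1$ is the fractional edge cover number of the query~\cite{AGM13}, and it can be listed within that bound up to a logarithmic factor~\cite{NPRR18}.

\begin{corollary}\label{cor:time}
Let $q\in\sjf$ have at least one variable and no strong cycle in its attack graph.
Given only $\db$, the problem $\cqa{q}$ can be decided in time $O(|\db|^{\rho^*}\log|\db|)$.
If $q$ is $\alpha$-acyclic, it can be decided in time $O(|\db|+|\Emb|)$.
\end{corollary}

For the query $\{R(\underline{x},y),S(\underline{y},z),T(\underline{z},x)\}$, which is the running example of~\cite{KW19}, the exponent is $\rho^*=3/2$.

\section{Queries with Strong Cycles}\label{sec:strong}

In the presence of a strong cycle, $3$-colorability reduces to the complement of $\cqa{q}$ by a first-order interpretation that uses no order.
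With Theorem~\ref{the:dawar}, this yields the following.

\begin{lemma}\label{lem:lower}
If the attack graph of $q\in\sjf$ has a strong cycle, then no sentence of $\Cinf$ over the schema of $q$ and finitely many constants defines $\cqa{q}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Item~\ref{it:rewriting} follows from Lemma~\ref{lem:rewriting} and the translation~(\ref{eq:program}), in which $\Conn$ is the only recursive predicate.
Item~\ref{it:time} is Lemma~\ref{lem:time}, and item~\ref{it:lower} is Lemma~\ref{lem:lower}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For self-join-free Boolean conjunctive queries over unordered databases, a wide range of languages express the same problems $\cqa{q}$.
The range extends from first-order logic with one undirected connectivity computation to $\Cinf$, and the queries in question are those without a strong attack cycle.
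For these queries, the consistent answer can also be obtained from the database and the full join in linear time.

Our recursive predicate carries up to $|q|^3$ blocks as parameters, and we have not tried to minimize its arity.
We do not know whether a single Datalog program can meet both of our upper bounds.
Finally, Lemma~\ref{lem:certificate} makes no reference to a query, so it may be of use for queries with self-joins whose matches form extremal families.

\appendix

\section{Overview of Notations}\label{app:notation}

\begin{center}
\begin{tabular}{|l|l|}\hline
Notation & Meaning\\\hline\hline
$\Emb$ & the embeddings of $q$ in $\db$\\
$\FD{p}$ & the dependencies $\key{F}\to\vars{F}$ with $F\in p$\\
$F^{+}$, $\Att{F}$ & the closure and the attacked variables of $F$ (Section~\ref{sec:preliminaries})\\
$S_1,\dots,S_n$ & the strong components of the attack graph, in topological order\\
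$V_i$, $q_{>i}$ & the variables of $S_1,\dots,S_i$, and the atoms of $S_{i+1},\dots,S_n$\\
$\bl{\sigma}$ & the blocks that $\sigma$ meets\\
$T\triangleleft\sigma$ & $\sigma$ together with the facts of $T$ whose block is not in $\bl{\sigma}$\\
$\cH-X$ & the members of $\cH$ that meet no block of $X$\\
$\cW_{i,\alpha}$ & the patterns of certain candidates (Definition~\ref{def:candidate})\\
$\cH_{i,\alpha}$ & a first-order extremal superset of $\cW_{i,\alpha}$ (Definition~\ref{def:envelope})\\
$\cH_C$, $\cH/C$ & projection on, and elimination of, a cycle $C$ (Section~\ref{sec:linear})\\\hline
\end{tabular}
\end{center}

\section{Proofs of Section~\ref{sec:extremal}}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
The inclusion $\rho_0\subseteq T$ holds by definition.
Let $\pi\neq\rho_0$ be a member that touches $T$, and let $j$ be the least index such that $\pi$ touches $\rho_j$.
We have $\pi\neq\rho_j$, since otherwise $j\ge1$ and $\pi$ would touch an earlier term.
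By extremality, $\pi$ and $\rho_j$ contain different facts of some block $\beta$.
By the choice of $j$, no earlier term meets $\beta$.
So $T$ contains the fact of $\rho_j$ in $\beta$, and $\pi$ clashes with $T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Distinct components of $\cH$ meet disjoint sets of blocks.
Hence $\cW$ is avoidable if and only if $\cW\cap\cP$ is avoidable for every component $\cP$.
Suppose that some $\pi\in\cP$ is not in $\cW$, and take a complete growth sequence of $\cP$ that starts with $\pi$.
By Lemma~\ref{lem:trace}, its trace clashes with all members of $\cW\cap\cP$.
So $\cW\cap\cP$ can be unavoidable only if it equals $\cP$.
This proves the first item.

For the second item, a repair that avoids $\cH$ is an autarky.
Conversely, let $\sigma$ be an autarky.
The members that do not touch $\sigma$ form a proper subfamily of the connected family $\cH$.
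By the first item, some repair $\rep$ avoids this subfamily.
Then $\rep\triangleleft\sigma$ avoids $\cH$.
\end{proof}

\section{Proofs of Section~\ref{sec:components}}

We start with a helping lemma; compare~\cite[Lemma~B.1]{KW17}.

\begin{lemma}\label{lem:exchange}
Let $p\subseteq q$ be such that no atom of $q\setminus p$ attacks an atom of $p$.
Let $\sep$ be a consistent set of facts, not necessarily from $\db$.
For a repair $\rep$ of $\db$, let $\Theta(\rep)$ be the set of valuations $\theta$ over $\vars{p}$ with $\theta(p)\subseteq\sep$ and $\rep\models\theta(q\setminus p)$.
Then there is a repair $\rep$ such that $\Theta(\rep)\subseteq\Theta(\tep)$ for every repair $\tep$.
\end{lemma}

\begin{proof}
An \emph{$\rep$-match} is a valuation $\mu$ over $\vars{q}$ with $\mu(p)\subseteq\sep$ and $\mu(q\setminus p)\subseteq\rep$.
Thus $\Theta(\rep)$ consists of the restrictions of $\rep$-matches to $\vars{p}$.
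A fact of $\rep$ is \emph{used} if it belongs to $\mu(q\setminus p)$ for some $\rep$-match $\mu$.

We claim that if $\rep'$ is obtained from $\rep$ by replacing a used fact $A$ with another fact $B$ of its block, then $\Theta(\rep')\subseteq\Theta(\rep)$.
Write $A=\mu(H)$, with $\mu$ an $\rep$-match and $H\in q\setminus p$.
Since $A\neq B$, the atom $H$ has mode $\mathsf{i}$.
Let $\nu$ be an $\rep'$-match.
If $\nu(H)\neq B$, then $\nu$ is already an $\rep$-match.
Otherwise $\mu$ and $\nu$ agree on $\key{H}$.
For each atom $E\neq H$, the facts $\mu(E)$ and $\nu(E)$ both lie in $\sep$ or both lie in $\rep$.
By~(\ref{eq:agree}), $\mu$ and $\nu$ agree on $H^{+}$.

Let $\kappa$ be equal to $\mu$ on $\Att{H}$ and to $\nu$ elsewhere.
If $E=H$ or $\vars{E}$ meets $\Att{H}$, then $\vars{E}\subseteq\Att{H}\cup H^{+}$, so $\kappa(E)=\mu(E)$.
For every other atom $E$, we have $\kappa(E)=\nu(E)\neq B$.
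Hence $\kappa$ is an $\rep$-match.
Since $H$ attacks no atom of $p$, the valuations $\kappa$ and $\nu$ agree on $\vars{p}$.
This proves the claim.

Choose $\rep$ such that $\Theta(\rep)$ is minimal under inclusion, and let $\tep$ be any repair.
Among the repairs $\rep'$ with $\Theta(\rep')=\Theta(\rep)$, take one that maximizes $|\rep'\cap\tep|$.
Suppose that a used fact of $\rep'$ is not in $\tep$, and replace it with the key-equal fact of $\tep$.
By the claim and by minimality, the value of $\Theta$ does not change, while the intersection with $\tep$ grows.
This is impossible, so all used facts of $\rep'$ are in $\tep$.
Therefore $\Theta(\rep)=\Theta(\rep')\subseteq\Theta(\tep)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Suppose that $\cW_{i,\alpha}$ is unavoidable.
Then each repair includes $\theta(S_i)$ for some $i$-certain extension $\theta$ of $\alpha$.
The repair also satisfies $\theta(q_{>i})$, and hence it satisfies $\alpha(q_{>i-1})$.

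Conversely, suppose that $\alpha$ is $(i-1)$-certain, and let $\tep$ be a repair.
Let $\tep_i$ be the set of facts of $\tep$ whose relation name occurs in $S_i$.
We apply Lemma~\ref{lem:exchange} to
\[
p=S_1\cup\dots\cup S_i
\qquad\text{and}\qquad
\sep=\alpha(S_1\cup\dots\cup S_{i-1})\cup\tep_i .
\]
The set $\sep$ is consistent because $q$ has no self-join.
Let $\rep$ be any repair.
Replacing its facts for the relation names of $S_i$ with $\tep_i$ gives a repair, which satisfies $\alpha(q_{>i-1})$.
So $\Theta(\rep)\neq\emptyset$.
By Lemma~\ref{lem:exchange}, some $\theta$ belongs to $\Theta(\rep)$ for all repairs $\rep$.
This $\theta$ is $i$-certain, and in particular $\db\models\theta(q_{>i})$.
From $\theta(p)\subseteq\sep$ it follows that $\theta$ extends $\alpha$ and that $\theta(S_i)\subseteq\tep$.
Thus $\tep$ includes a member of $\cW_{i,\alpha}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:next}]
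Every attack inside $S_i$ lies on a cycle and is therefore weak.
Since $S_i$ is strongly connected, a set of variables that is closed under $\FD{q}$ and includes the key of one atom of $S_i$ includes the keys of all atoms of $S_i$.

Let $Z$ be the closure of $\vars{J}$ under $\FD{q\setminus S_i}$.
If no atom of $S_i\setminus J$ had its key included in $Z$, then $Z$ would be closed under $\FD{q}$, contrary to the previous paragraph.
Let $\nxt(J)$ be an atom of $S_i\setminus J$ whose key is included in $Z$.

Now let $\theta,\theta'$ be as in the statement.
Extend $\theta'$ to a valuation $\mu'$ over $\vars{q}$ with $\mu'(q_{>i})\subseteq\db$, and extend the consistent set $\mu'(q_{>i})$ to a repair $\rep$.
Since $\theta$ is $i$-certain, it has an extension $\mu$ with $\mu(q_{>i})\subseteq\rep$.
On the atoms of $S_1,\dots,S_{i-1}$, both $\mu$ and $\mu'$ coincide with $\alpha$.
So $\mu(q\setminus S_i)\cup\mu'(q\setminus S_i)$ is consistent.
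The two valuations agree on $\vars{J}$, and by~(\ref{eq:agree}) they agree on $Z$.
In particular, they agree on $\key{\nxt(J)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:envelope}]
Extremality, the width, and first-order definability are immediate from Definitions~\ref{def:candidate} and~\ref{def:envelope}.
For the inclusion, let $\theta$ be an $i$-certain candidate, and let $\theta'$ be a candidate whose pattern touches $\theta(S_i)$ without clashing with it.
The set $J=\{E\in S_i\mid\theta(E)=\theta'(E)\}$ is nonempty.
Suppose that $J\neq S_i$.
By Lemma~\ref{lem:next}, the two facts for $\nxt(J)$ are key-equal.
They are then equal, as there is no clash, which contradicts $\nxt(J)\notin J$.
So $J=S_i$ and the two patterns coincide.
Hence $\theta(S_i)\in\cH_{i,\alpha}$.
\end{proof}

\section{Proofs of Section~\ref{sec:certificates}}\label{app:certificates}

We use two helping lemmas.
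The first one puts an avoiding set into a normal form.

\begin{lemma}\label{lem:normal}
Let $\cP$ be a connected, avoidable, extremal family.
There are a complete growth sequence $\rho_0,\dots,\rho_t$ with trace $T$, and a consistent set $\rep\subseteq\db$ with $\bl{\rep}=\bl{T}$, such that $\rep$ clashes with every member of $\cP$ and agrees with $T$ on all blocks outside $\bl{\rho_0}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}, $\cP$ has an autarky.
Let $\sigma$ be one that is minimal under inclusion.
Every block of $\bl{\sigma}$ is met by some member, since otherwise its fact could be dropped from $\sigma$.
So every nonempty proper subset of $\sigma$ touches a member.
As such a subset is not an autarky, some member touches it without clashing with it.

Let $\rho_0$ be a member that touches $\sigma$.
Suppose that $\rho_0,\dots,\rho_j$ have been chosen, and let $\sigma_j$ be the set of facts of $\sigma$ in blocks that none of them meets.
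Then $\sigma_j\neq\sigma$.
If $\sigma_j\neq\emptyset$, let $\rho_{j+1}$ be a member that touches $\sigma_j$ without clashing with it.
This member touches the autarky $\sigma$, so it clashes with $\sigma$.
The clash occurs in a block of $\sigma\setminus\sigma_j$, and therefore $\rho_{j+1}$ touches an earlier term.
Moreover, $\sigma_{j+1}\subsetneq\sigma_j$.
Once $\sigma_j$ is empty, extend the sequence in any way to a complete growth sequence, and let $T$ be its trace.

Let $\beta\in\bl{\sigma}\setminus\bl{\rho_0}$, and let $\rho_{j+1}$ be the first term that meets $\beta$.
Then $\beta\in\bl{\sigma_j}$, and $\rho_{j+1}$ was chosen not to clash with $\sigma_j$.
So $T$ and $\sigma$ have the same fact in $\beta$.
Consequently, $\rep=T\triangleleft\sigma$ agrees with $T$ outside $\bl{\rho_0}$, and $\bl{\rep}=\bl{T}$.

A member that touches $\sigma$ clashes with $\sigma$, and hence with $\rep$.
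A member that does not touch $\sigma$ is different from $\rho_0$, so it clashes with $T$ by Lemma~\ref{lem:trace}.
This clash occurs outside $\bl{\sigma}$, where $\rep$ and $T$ agree.
\end{proof}

The second helping lemma shows that few facts suffice to exclude all members that meet a given block.

\begin{lemma}\label{lem:few}
Let $\cP$ be an extremal family of width $k$.
Let $\rep$ be a consistent set that meets every block met by $\cP$ and clashes with every member.
For each block $\beta$ met by $\cP$, some subset of $\rep$ with at most $k^2$ facts clashes with every member that meets $\beta$.
\end{lemma}

\begin{proof}
Let $\tau_0=\rep\cap\beta$.
As long as some member $\eta_t$ meets $\beta$ and does not clash with $\tau_{t-1}$, let $\tau_t$ be $\tau_{t-1}$ together with the facts of $\rep$ in the blocks of $\bl{\eta_t}$.
Since $\eta_t$ clashes with $\rep$, it clashes with $\tau_t$.
So the members $\eta_1,\eta_2,\dots$ are distinct.

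Suppose that $\eta_t$ exists, and let $1\le j<t$.
The members $\eta_j$ and $\eta_t$ both meet $\beta$, so they contain different facts of some block $\beta_j$.
We have $\beta_j\in\bl{\tau_j}\subseteq\bl{\tau_{t-1}}$, so $\eta_t$ contains the fact of $\rep$ in $\beta_j$.
Hence $\eta_j$ does not contain that fact.
Since $\eta_j$ does not clash with $\tau_{j-1}$, we get $\beta_j\in\bl{\tau_j}\setminus\bl{\tau_{j-1}}$.
Thus $\beta,\beta_1,\dots,\beta_{t-1}$ are distinct blocks met by $\eta_t$, and $t\le k$.

The process therefore stops with a set of at most $1+k(k-1)\le k^2$ facts, which is as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:certificate}]
Let $\cP$ be a component of $\cH$.

\myparagraph{From a certificate to avoidability}
Let $(\tau;\pi_0,\dots,\pi_s)$ be a certificate with $\pi_0\in\cP$.
For $1\le j\le s$, let $\Pi_j$ be a path as in~\ref{c:three}.
The concatenation
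\[
\pi_0,\ \Pi_1,\ \pi_1,\ \Pi_2,\ \pi_2,\ \dots,\ \Pi_s,\ \pi_s
\]
is a growth sequence in $\cP$.
Let $T$ be its trace.

Let $\beta\in\bl{\tau}\setminus\bl{\pi_0}$.
Since $X_{s+1}=\emptyset$, there is a least $j$ such that $\pi_j$ meets $\beta$.
Then $\beta$ belongs to each of $X_1,\dots,X_j$, so no member on $\Pi_1,\dots,\Pi_j$ meets $\beta$.
The first term of the growth sequence that meets $\beta$ is therefore $\pi_j$.
By~\ref{c:two}, $T$ and $\tau$ have the same fact in $\beta$.
It follows that $\sigma=T\triangleleft\tau$ meets the same blocks as $T$ and agrees with $T$ outside $\bl{\pi_0}$.

A member that touches $\pi_0$ clashes with $\sigma$, by~\ref{c:one}.
A member that touches $\sigma$ but not $\pi_0$ clashes with $T$, by Lemma~\ref{lem:trace}.
It does so outside $\bl{\pi_0}$, and hence it clashes with $\sigma$.
So $\sigma$ is an autarky of $\cP$, and $\cP$ is avoidable by Lemma~\ref{lem:basic}.

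\myparagraph{From avoidability to a certificate}
Suppose that $\cP$ is avoidable.
Take $\rho_0,\dots,\rho_t$, $T$, and $\rep$ from Lemma~\ref{lem:normal}, and put $\pi_0=\rho_0$.
Apply Lemma~\ref{lem:few} to each of the at most $k$ blocks of $\bl{\pi_0}$, and let $\tau\subseteq\rep$ be the union of the resulting sets.
Then $|\tau|\le k^3$.
Every member of $\cH$ that touches $\pi_0$ belongs to $\cP$, so~\ref{c:one} holds.

For each block of $\bl{\tau}\setminus\bl{\pi_0}$, select the first term of the growth sequence that meets it.
Let $\pi_1,\dots,\pi_s$ be the selected terms, in their order of appearance.
Then $s\le k^3$ and $X_{s+1}=\emptyset$.

Let $1\le j\le s$.
No term before $\pi_j$ meets a block of $X_j$.
Otherwise, the first term to meet that block would be one of $\pi_0,\dots,\pi_{j-1}$, contrary to the definition of $X_j$.
This has two consequences.
First, on each block of $X_j\cap\bl{\pi_j}$, the member $\pi_j$ agrees with $T$, hence with $\rep$, and hence with $\tau$.
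This gives~\ref{c:two}.
Second, the terms before $\pi_j$ form a connected subfamily of $\cH-X_j$ that contains $\pi_0$, and $\pi_j$ touches one of them.
This gives~\ref{c:three}.
\end{proof}

\section{Proofs of Section~\ref{sec:linear}}

\begin{proof}[Proof of Lemma~\ref{lem:elimination}]
Let $J'$ be a nonempty proper subset of the sorts of $\cH/C$.
Obtain $J$ from $J'$ by replacing the new sort, if present, with the sorts in $C$.
Then $J$ is a nonempty proper subset of the sorts of $\cH$.
Two members of $\cH/C$ that agree on $J'$ come from members $\pi,\pi'$ of $\cH$ that agree on $J$.
If $\nxt(J)\notin C$, we can take $\nxt(J')=\nxt(J)$.
If $\nxt(J)\in C$, then the new sort is not in $J'$, and $\pi_C$ touches $\pi'_C$.
So $[\pi_C]$ and $[\pi'_C]$ lie in the same block, and we can take the new sort as $\nxt(J')$.
Hence $\cH/C$ is guided.

Let $\rep$ be a repair that avoids $\cH$.
Keep its choices for the sorts outside $C$.
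Every unavoidable component of $\cH_C$ has a member $\eta\subseteq\rep$, and we choose $[\eta]$ in the corresponding block.
If the resulting repair included the member of $\cH/C$ that comes from $\pi$, then $\pi\subseteq\rep$.
So it avoids $\cH/C$.

Conversely, let $\rep'$ be a repair that avoids $\cH/C$.
Again keep its choices for the sorts outside $C$.
The components of $\cH_C$ meet disjoint sets of blocks, so we can treat them separately.
On the blocks of an avoidable component, choose facts that avoid it.
For an unavoidable component, let $[\eta]$ be the fact chosen by $\rep'$, and take the trace of a complete growth sequence of the component that starts with $\eta$.
By Lemma~\ref{lem:trace}, this trace includes no member other than $\eta$.
Extend these choices to a repair $\rep$.
If $\pi\subseteq\rep$ for some $\pi\in\cH$, then $\pi_C$ lies in an unavoidable component and $[\pi_C]\in\rep'$.
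Then $\rep'$ includes a member of $\cH/C$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cyclic}]
For every block met by $\cP$, count its facts that occur in a member, and compare this number with the cardinality of the block.
If some fact occurs in no member, then it is an autarky by itself, and $\cP$ is avoidable.
Assume from now on that there is no such fact.

\myparagraph{Cycles and clean walks}
We define a directed multigraph $Q$ whose vertices are the blocks met by $\cP$.
A fact $A$ of sort $j$ is an edge from its own block to the block of sort $(j+1)\bmod k$ that is met by the members containing $A$.
This is well defined because $\cP$ is cyclic.
Every member is an elementary cycle of length $k$ in $Q$, and a repair selects one outgoing edge at each vertex.
Call a walk \emph{clean} if no $k$ consecutive edges of it form a member.
The following statements are equivalent:
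\begin{enumerate}[label=(\alph*)]
\item\label{e:a} $\cP$ is avoidable;
\item\label{e:b} some elementary cycle of $Q$ is not a member;
\item\label{e:c} there is an infinite clean walk;
\item\label{e:d} some clean walk visits a vertex twice.
\end{enumerate}
Every repair includes an elementary cycle, so \ref{e:a} implies~\ref{e:b}.
Let $O$ be an elementary cycle that is not a member.
A member that touches $O$ without clashing with it must follow $O$ from a common vertex onward, and so it equals $O$, which is impossible.
Hence $O$ is an autarky, and \ref{e:b} implies~\ref{e:a}.
No member is included in $O$, so walking around $O$ forever shows that \ref{e:b} implies~\ref{e:c}.
Clearly \ref{e:c} implies~\ref{e:d}.
Finally, the first repetition of a vertex in a clean walk closes an elementary cycle made of consecutive edges, so \ref{e:d} implies~\ref{e:b}.

\myparagraph{Segments}
A \emph{segment} is a walk with at most $k$ edges, all from one member.
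The segments without edges are the vertices.
A segment $s$ is \emph{full} if its number $|s|$ of edges is $k$.
There are at most $k(k+1)|\cP|$ segments.
Every edge is a segment, and so are all prefixes and suffixes of segments.
If $|s|\ge1$, then $s^{-}$ denotes $s$ without its first edge.
The \emph{children} of $s$ are the segments $se$, where $e$ is an edge.

For a finite walk $w$, let $\st(w)$ be its longest suffix that is a segment.
A walk is clean if and only if $\st(w)$ is not full for any of its finite prefixes $w$.
If a suffix $ue$ of $we$ is a segment, then so is $u$.
Therefore
\begin{equation}\label{eq:state}
\st(we)=\st(\st(w)\,e).
\end{equation}

We define a directed graph $D$.
Its nodes are the segments, together with a \emph{marked} copy $\widehat{s}$ of each segment $s$ with $1\le|s|<k$.
Its arcs are
\begin{enumerate}[label=(\roman*)]
\item $s\to se$, for every child $se$ of $s$;
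\item $s\to\widehat{s}$;
\item $\widehat{s}\to\widehat{s^{-}}$, if $|s|\ge2$; and
\item\label{arc:four} $\widehat{s}\to s^{-}e$, for every child $s^{-}e$ of $s^{-}$ such that $se$ is not a segment.
\end{enumerate}
Full segments have no outgoing arcs.

Let $s$ be a segment that is not full, and let $s=s_0,s_1,\dots,s_{|s|}$ be its suffixes by decreasing length.
The sets $E_j=\{e\mid\text{$s_je$ is a segment}\}$ grow with $j$, and the last one contains all edges that leave the last vertex of $s$.
For $e\in E_0$, there is an arc from $s$ to $se=\st(se)$.
For $e\in E_j\setminus E_{j-1}$, there is a path $s,\widehat{s_0},\dots,\widehat{s_{j-1}},s_je$, and $s_je=\st(se)$.
These are all the paths from $s$ to an unmarked node whose inner nodes are marked.
So, by~(\ref{eq:state}), the sequences of unmarked nodes along the walks of $D$ from $s$ are exactly the sequences
\[
s,\ \st(se_1),\ \st(se_1e_2),\ \dots
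\]
for the walks $se_1e_2\cdots$ of $Q$.
Arcs between marked nodes decrease the length of the segment, so an infinite walk of $D$ has infinitely many unmarked nodes, none of them full.
By~\ref{e:c}, we conclude that
\begin{equation}\label{eq:cycle}
\text{$\cP$ is avoidable if and only if $D$ has a cycle.}
\end{equation}
We also need the following fact:
\begin{equation}\label{eq:nested}
\text{if $s\neq t$, $s^{-}=t^{-}$, and $D$ has a path from $\widehat{t}$ to $\widehat{s}$, then $\cP$ is avoidable.}
\end{equation}
Indeed, since $|s|=|t|$, such a path has an unmarked node, and none of its unmarked nodes is full.
Preceded by the arc $t\to\widehat{t}$, the path corresponds to a clean walk $te_1\cdots e_\ell$ with $\ell\ge1$, of which $s$ is a suffix.
The segments $s$ and $t$ end in the same vertex, so~\ref{e:d} holds.

\myparagraph{The search}
By sorting, we construct in time $O(|\cP|)$ all segments, their lists of children, and the pointers $s\mapsto s^{-}$.
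There are $O(|\cP|)$ arcs of the first three kinds.
The arcs of kind~\ref{arc:four} may be more numerous, and we do not construct them.
Instead, each segment $u$ has a list $L(u)$, which initially holds its children.

We run a depth-first search over all nodes of $D$.
As usual, an arc to a finished node is ignored, an arc to a node on the stack reveals a cycle and stops the search, and an arc to a new node starts a recursive visit.
The arcs of kind~\ref{arc:four} that leave $\widehat{s}$ are handled as follows.
\begin{enumerate}
\item If a node on the stack is currently scanning $L(s^{-})$, stop and report that $\cP$ is avoidable. This is correct by~(\ref{eq:nested}).
\item Otherwise, for each child $se$ of $s$, write the stamp $s$ on the segment $s^{-}e$.
\item Scan $L(s^{-})$, removing its entries one at a time.
Set aside each entry that has the stamp $s$.
Treat every other entry as the target of an arc from $\widehat{s}$, and then discard it.
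\item Put the entries that were set aside back into $L(s^{-})$.
\end{enumerate}
By the first step, scans of the same list are never nested.
So no other node changes this list, or the stamps of its entries, during the scan.
An entry is discarded only when it is finished.
Hence every arc that we fail to examine leads to a finished node and would have been ignored anyway.
Unless it stops in the first step, the procedure is therefore an ordinary depth-first search, and it finds a cycle if $D$ has one.
By~(\ref{eq:cycle}), it decides whether $\cP$ is avoidable.

Each segment is discarded at most once.
The number of entries stamped or set aside for $\widehat{s}$ is at most the number of children of $s$.
The total time is thus $O(|\cP|)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
We first show, by induction on $m$, that the avoidability of a nonempty guided family $\cH$ with a fixed number $m$ of sorts can be decided in time $O(|\cH|)$.
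If $m=1$, the members are single facts.
The family is then unavoidable if and only if it contains all facts of some block, which we test by counting.
If $m\ge2$, choose a cycle $C$ and compute $\cH_C$ by sorting.
Find its components by a search in the incidence graph between members and blocks, and test each component with Lemma~\ref{lem:cyclic}.
Then construct $\cH/C$, which has at most $|\cH|$ members and fewer sorts.
By Lemma~\ref{lem:elimination}, it suffices to test $\cH/C$.
If it is empty, it is avoidable, and otherwise the induction hypothesis applies.

We now turn to $\cqa{q}$.
Sort $\db$ once to number its facts and blocks and to compute the cardinalities of the blocks.
By sorting again, attach to each embedding the numbers of its facts.
Let $G_i$ be the set of $i$-certain valuations over $V_i$ that are restrictions of embeddings.
Then $G_n=\Emb$ and $|G_i|\le|\Emb|$ for all $i$.
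Moreover, all repairs satisfy $q$ if and only if $G_0\neq\emptyset$.

To obtain $G_{i-1}$, group $G_i$ by restriction to $V_{i-1}$.
If $\alpha$ is the restriction of an embedding to $V_{i-1}$, then every $(i,\alpha)$-candidate extends to an embedding.
So the patterns $\theta(S_i)$ in the group of $\alpha$ are exactly the members of $\cW_{i,\alpha}$.
By Lemma~\ref{lem:step}, $G_{i-1}$ consists of those $\alpha$ whose group is nonempty and unavoidable.
By Lemma~\ref{lem:next}, each group is a guided family whose sorts are the atoms of $S_i$.
Testing all groups thus takes time $O(|G_i|)$, and each of the $n$ rounds takes time $O(|\db|+|\Emb|)$.
\end{proof}

\section{Proofs of Section~\ref{sec:strong}}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
By Theorem~\ref{the:kw}, there are atoms $F$ and $G$ that attack each other, where the attack from $F$ to $G$ is strong.
Both have mode $\mathsf{i}$.
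Let $Z_1=F^{+}$ and $Z_2=G^{+}$, and let $Z_3$ be the closure of $\key{F}$ under $\FD{q}$.
Then $\vars{F}\subseteq Z_3$ and $\key{G}\not\subseteq Z_3$.
Let $U_1=\Att{F}$ and $U_2=\Att{G}$.
Let $U_3$ be the connected component that includes $\vars{G}\setminus Z_3$ in the Gaifman graph minus $Z_3$.
Thus each $U_j$ is a connected component of the Gaifman graph minus $Z_j$.

Say that a set of variables \emph{sees} $j$ if it meets $U_j$.
Suppose that $\vars{E}$ sees $j$ and that $Z_j$ is closed under $\key{E}\to\vars{E}$.
Then some variable of $\key{E}$ is outside $Z_j$.
It occurs in $E$ together with a variable of $U_j$, so $\key{E}$ sees $j$.
This argument applies to all pairs $(E,j)$ other than $(F,1)$ and $(G,2)$.
Hence, for $E\notin\{F,G\}$, the sets $\key{E}$ and $\vars{E}$ see the same indices, and for $F$ and $G$ we have:
\begin{center}
\begin{tabular}{l|cccc}
set & $\key{F}$ & $\vars{F}$ & $\key{G}$ & $\vars{G}$\\\hline
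indices seen & $2$ & $1,2$ & $1,3$ & $1,2,3$
\end{tabular}
\end{center}

Let $\Gamma$ be a finite graph without loops.
A \emph{point} is a triple $p=(c,v,e)$, where $c\in\{1,2,3\}$, $e$ is an ordered pair of adjacent vertices, and $v$ is one of the two vertices of $e$.
For a variable $x$, let $\theta_p(x)$ be the triple obtained from $p$ by replacing its $j$th entry with $\bot$ whenever $x\notin U_j$.
We regard these triples as fresh constants.
Let $\db_\Gamma$ be the union of the sets $\theta_p(q)$ over all points $p$.

Two facts $\theta_p(E)$ and $\theta_{p'}(E)$ are equal if and only if $p$ and $p'$ agree on the indices seen by $\vars{E}$.
They are key-equal if and only if $p$ and $p'$ agree on the indices seen by $\key{E}$.
So the relations for atoms other than $F$ and $G$ are consistent, and $\db_\Gamma$ is a database.
A repair amounts to two kinds of choices: a color $c$ for every non-isolated vertex $v$, made in an $F$-block, and a vertex $v$ of $e$ for every pair $(c,e)$, made in a $G$-block.

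We show that every embedding $\mu$ of $q$ in $\db_\Gamma$ is of the form $\theta_p$.
Since $q$ has no self-join, each atom $E$ has a point $p_E$ with $\mu(E)=\theta_{p_E}(E)$.
If $x\notin U_j$, then the $j$th entry of $\mu(x)$ is $\bot$.
If $x\in U_j$, then it is the $j$th entry of $p_E$, for every atom $E$ that contains $x$.
So this entry is the same for adjacent variables of $U_j$, and hence for all variables of $U_j$.
As $\vars{G}$ sees all three indices, we get $\mu=\theta_{p_G}$.

Consequently, a repair falsifies $q$ if and only if, for every pair $(c,e)$, the chosen vertex of $e$ does not have color $c$.
Such vertices can be chosen exactly when no edge is monochromatic.
So $\db_\Gamma$ has a repair that falsifies $q$ if and only if $\Gamma$ is $3$-colorable.

Suppose that a sentence $\psi$ of $\Cinf$ defines $\cqa{q}$.
Add to $\Gamma$ finitely many new named elements, one for each of $1,2,3,\bot$ and one for each constant of $q$ or $\psi$.
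The values $\theta_p(x)$ are quadruples over the enlarged structure, and a constant $d$ of $q$ or $\psi$ can be represented by $(d,d,d,d)$.
The domain and the relations of $\db_\Gamma$ are then first-order definable without an order.
Substituting these definitions into $\neg\psi$, and eliminating the finitely many named elements by case distinction, gives a sentence of $\Cinf$ that defines $3$-colorability.
This contradicts Theorem~\ref{the:dawar}.
\end{proof}

\end{document}
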